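# A Short Proof of the Error Bound for Test-Time Collective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained agents can classify collectively by averaging their scores over a strongly connected network. Hu, Kayaalp, and Sayed showed that if the scores are bounded by $\beta$, the testing samples are independent given the label, and training attains a decision margin $\delta$, then the consensus prediction errs with probability at most $\exp\{-\delta^2/(2\beta^2\sum_k\pi_k^2)\}$, where $\pi$ is the Perron vector of the network. Their proof invokes McDiarmid's inequality, and the standard shortcut invokes Hoeffding's lemma. We prove the same bound, with the same constant, without quoting any concentration result. The proof applies a scalar inequality of Delyon, which we verify with one first derivative, to the scores *before* they are centered. It also gives the corresponding bound for finitely many communication rounds.

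## 1 Introduction

When joint training is unavailable, agents can still cooperate at test time. In the framework of Hu, Kayaalp, and Sayed [1], each agent trains a binary classifier on its own data, evaluates it on a private testing sample, and repeatedly averages the result with its neighbors. The main theorem of [1] bounds the error of the resulting decision and thereby quantifies the benefit of cooperation.

The difficulty in that theorem lies in its constant. A score takes values in $[-\beta,\beta]$, but its mean under a given class is generally not zero. After subtracting the mean, one can bound its magnitude only by $2\beta$, and the quick argument based on $\cosh u\le e^{u^2/2}$ then loses a factor of four in the exponent. The usual proofs recover this factor through a second-order analysis of a log-moment generating function. In this work, we replace that analysis by taking the expectation of one fixed quadratic polynomial.

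### 1.1 Main contributions

We work under the hypotheses of [1] on the prediction phase: bounded scores, conditionally independent testing samples, and a strongly connected network with a self-loop. As in [1], the error bounds are conditional on training attaining a margin $\delta$. We consider three questions.

- *How much analysis is needed?* Lemma 1 bounds $e^x$ by a multiple of $1+x+x^2/3$. It is proved by reading off the sign of one derivative. The only other analytic fact in the error analysis is $1+u\le e^u$.
- *Is anything lost?* No. Theorem 1 is [1, Theorem 1] with its exact constant. Omitting one step of the proof gives a refinement for scores with small second moments (Corollary 1).
- *Does limited communication need a separate argument?* No. Theorem 2 recovers [1, Theorem 2], for the same range of rounds, by changing the weights.

### 1.2 Related literature

The framework of [1] combines DeGroot averaging [2] with the debiased classifiers and training conditions of social machine learning [3, 4]. An extended version [5] allows dependent testing samples and finite-precision messages. We do not address those extensions.

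The proof in [1] uses McDiarmid's inequality [6]. Since the decision statistic is a sum, Hoeffding's inequality [7, Theorem 2] also applies. Quoting it would only relocate the work, because it is essentially the statement to be proved. The simplest complete proofs known to us combine the exponential Markov inequality with Hoeffding's lemma. The lemma is then established either by reduction to a two-point distribution [7] or by an exponential change of measure [8, Lemma 2.2], [9, Lemma 1.8]. We compare against these proofs in Section 4.

The closest work in method is that of Delyon [10], to whom the inequality $e^{x-x^2/6}\le 1+x+x^2/3$ is due. It is used in [10, 11] for centered variables and martingale increments, where it is known to yield Hoeffding-type bounds. Averaging a quadratic bound for an uncentered variable and then applying $1+u\le e^u$ is also a familiar device; see, for example, Catoni [12].

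Our contribution is the observation that Delyon's inequality, used without centering, gives the sharp constant of Hoeffding's lemma for every value of the mean. We have not found this derivation in the literature, although an argument this short may have been noticed before.

**Notation:** As in [1], random quantities are set in boldface, and the boldface is dropped once their values are fixed. Sums and products over agents run from $1$ to $K$.

## 2 Problem formulation

There are $K$ agents and two labels, $\Gamma\triangleq\{+1,-1\}$. Training provides agent $k$ with a score function $\boldsymbol f_k^o:\mathcal H_k\to\mathbb R$ bounded in magnitude by $\beta$. Its classifier subtracts the average score on its $N_k$ training features:

$$
\boldsymbol c_k(h)\triangleq \boldsymbol f_k^o(h)-\frac1{N_k}\sum_{n=1}^{N_k}\boldsymbol f_k^o(\boldsymbol h_{k,n}). \tag{1}
$$

In [1], the scores are obtained by empirical risk minimization. Here the training method plays no role.

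At test time, agent $k$ observes a sample $\boldsymbol h_k^*$. These samples share an unknown label $\boldsymbol\gamma^*$ and are independent given that label. Starting from $\boldsymbol\lambda_{k,0}=\boldsymbol c_k(\boldsymbol h_k^*)$, the agents average according to a combination matrix $A=[a_{\ell k}]$:

$$
\boldsymbol\lambda_{k,t}=\sum_\ell a_{\ell k}\boldsymbol\lambda_{\ell,t-1}=\sum_\ell [A^t]_{\ell k}\,\boldsymbol c_\ell(\boldsymbol h_\ell^*). \tag{2}
$$

Each column of $A^t$ tends to the Perron vector $\pi$, so all of these statistics tend to

$$
\boldsymbol\lambda_{\mathsf{ave}}\triangleq\sum_k\pi_k\boldsymbol c_k(\boldsymbol h_k^*). \tag{3}
$$

Predictions are made by taking signs. The error events for the consensus and for agent $k$ at round $t$ are

$$
\mathcal M\triangleq\{\boldsymbol\gamma^*\boldsymbol\lambda_{\mathsf{ave}}\le0\},\qquad \mathcal M_{k,t}\triangleq\{\boldsymbol\gamma^*\boldsymbol\lambda_{k,t}\le0\}. \tag{4}
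$$

Ties count as errors, so our bounds hold for any tie-breaking rule.

Let $\boldsymbol\mu^+$ and $\boldsymbol\mu^-$ be the means of $\boldsymbol\lambda_{\mathsf{ave}}$ under the two labels, given the training outcome (see Appendix A.1). For $\delta\ge0$, the event of *$\delta$-margin consistent training* is

$$
\mathcal C_\delta\triangleq\{\boldsymbol\mu^+>\delta,\ \boldsymbol\mu^-<-\delta\}. \tag{5}
$$

Whenever we condition on this event, we suppose that it has positive probability. The standing assumptions are stated in Appendix A.2, and all proofs are given in Appendix A.3.

## 3 Main results

We first state the scalar inequality, and then give its consequences under sufficient and limited communication.

### 3.1 A quadratic bound on the exponential

**Lemma 1 (Delyon's inequality on an interval).** *For real numbers $x$ and $b$ with $|x|\le b$,*

$$
e^x\le e^{b^2/6}\Big(1+x+\frac{x^2}{3}\Big). \tag{6}
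$$

When (6) is averaged over a random $x$, the linear term supplies the mean, whatever its value. The prefactor and the quadratic term together cost at most $b^2/6+b^2/3=b^2/2$ in the exponent, which is exactly the constant required.

### 3.2 Error of collective classification

**Theorem 1 (Classification error).** *Suppose that the scores are bounded by $\beta$, the testing samples are conditionally independent, and the network is strongly connected, as specified in Assumptions 1–3. Then, for $\delta\ge0$,*

$$
\mathbb P(\mathcal M\,|\,\mathcal C_\delta)\le\exp\left\{-\frac{\delta^2}{2\beta^2\sum_k\pi_k^2}\right\}. \tag{7}
$$

This is the full conclusion of [1, Theorem 1]. That theorem also lists conditions on the loss, the target risk, the Rademacher complexity, and the size of $\delta$. They serve in [1] to bound $\mathbb P(\mathcal C_\delta)$ from below, a separate result that we neither use nor reprove.

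Our proof bounds the second moment of each score by $\beta^2$. Skipping this step gives a refinement in the spirit of [10].

**Corollary 1 (Scores with small second moments).** *In the setting of Theorem 1, let $q_1,\dots,q_K$ be constants such that $\mathbb E_{\boldsymbol h\sim p_k(\cdot|\gamma)}[f_k^o(\boldsymbol h)^2]\le q_k$ for both labels $\gamma$ and every training outcome in $\mathcal C_\delta$. Then*

$$
\mathbb P(\mathcal M\,|\,\mathcal C_\delta)\le\exp\left\{-\frac{3\delta^2}{2\sum_k\pi_k^2(\beta^2+2q_k)}\right\}. \tag{8}
$$

The choice $q_k=\beta^2$ is always allowed and returns (7).

### 3.3 Error after finitely many rounds

Let $\sigma$ and $C(A,\sigma)$ be the constants governing the convergence of $A^t$, as in (12) of Appendix A.2.

**Theorem 2 (Finite-time classification error).** *Under Assumptions 1–3, let $\delta>0$ and $t\ge\log\frac{\delta}{2\beta KC(A,\sigma)}\big/\log\sigma$. Then, for every agent $k$,*

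$$
\mathbb P(\mathcal M_{k,t}\,|\,\mathcal C_\delta)\le\exp\left\{-\frac{\big(\delta-2\beta KC(A,\sigma)\sigma^t\big)^2}{2\beta^2\sum_\ell([A^t]_{\ell k})^2}\right\}. \tag{9}
$$

Both the bound and the range of $t$ agree with [1, Theorem 2].

## 4 Comparison with earlier proofs

All the proofs considered here, ours included, use the classical exponential Markov inequality. All of them also pass through the estimate

$$
\mathbb E e^{\boldsymbol x}\le e^{\mathbb E\boldsymbol x+b^2/2}\qquad\text{when } |\boldsymbol x|\le b, \tag{10}
$$

which is Hoeffding's lemma up to translation and scaling. With every citation unfolded, they require the following steps.

| Proof | Estimate (10) | Combining the agents |
|---|---|---|
| Bounded differences [1, 6] | Either of the next two arguments, applied conditionally | Construct a Doob martingale, bound the ranges of its increments, and iterate |
| Two-point reduction [7] | Bound the exponential by a chord, reparametrize to $\log(1-p+pe^u)-pu$, differentiate twice, bound the result uniformly in $p$ and $u$, and apply Taylor's theorem | Independence |
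| Change of measure [8, 9] | Differentiate $\log\mathbb Ee^{u\boldsymbol x}$ twice under the expectation, identify a variance under a tilted law, bound that variance, and integrate twice | Independence |
| This work | Differentiate one parameter-free function once, take expectations, and use $1+u\le e^u$ | Independence |

The second and third proofs are already short, and our saving over them lies entirely in (10). They analyze a function that depends on the distribution of the score and must control its curvature along an interval. In our proof, the calculus involves neither the distribution nor the bound $b$. No auxiliary distribution, second derivative, or remainder term appears.

It matters that Lemma 1 is applied before centering. Suppose that $\boldsymbol x$ takes the values $\pm b$ and has mean $m$, with $0<|m|<b$. The same argument applied to $\boldsymbol x-m$ gives the exponent

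$$
\frac{(b+|m|)^2}{6}+\frac{b^2-m^2}{3}=\frac{b^2}{2}+\frac{|m|(2b-|m|)}{6}>\frac{b^2}{2}.
$$

Thus the centered version misses the constant in (10), even when it uses the exact variance.

## 5 Concluding remarks

For bounded scores and conditionally independent testing samples, both prediction guarantees of [1] follow from one quadratic bound on the exponential, with no loss in the constants. Independence across agents is used only once, to factor an expectation. That is the step one would have to replace to treat dependent observations such as those in [5].

## References

[1] P. Hu, M. Kayaalp, and A. H. Sayed. Test-time collective classification over multi-agent networks. In *NeurIPS Workshop on Algorithmic Collective Action*, 2025.

[2] M. H. DeGroot. Reaching a consensus. *Journal of the American Statistical Association*, 69(345):118–121, 1974.

[3] V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed. Learning from heterogeneous data based on social interactions over graphs. *IEEE Transactions on Information Theory*, 69(5):3347–3371, 2023.

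[4] P. Hu, V. Bordignon, M. Kayaalp, and A. H. Sayed. Non-asymptotic performance of social machine learning under limited data. *Signal Processing*, 230:109849, 2025.

[5] P. Hu, M. Kayaalp, and A. H. Sayed. Test-time collaborative classification over multi-agent networks. *arXiv:2608.24787*, 2026.

[6] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[9] P. Rigollet and J.-C. Hütter. High-dimensional statistics. *arXiv:2310.19244*, 2023.

[10] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.

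[11] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

[12] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185, 2012.

[13] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2012.

## A Technical Appendices

### A.1 Definitions

Let $p_k(\cdot|\gamma)$ be the law of the features of agent $k$ under label $\gamma$. The means in (5) are

$$
\boldsymbol\mu^{\pm}\triangleq\sum_k\pi_k\,\mathbb E_{\boldsymbol h\sim p_k(\cdot|\pm1)}\,\boldsymbol c_k(\boldsymbol h), \tag{11}
$$

where the expectation is over $\boldsymbol h$ alone. These quantities, and hence the event $\mathcal C_\delta$, are determined by the training outcome. They are written $\boldsymbol\mu^\pm(\boldsymbol f^o)$ in [1].

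### A.2 Assumptions

Each of the following is part of the setting of [1].

**Assumption 1 (Bounded scores).** *For some $\beta>0$, every training outcome satisfies $|f_k^o(h)|\le\beta$ for all $k$ and all $h\in\mathcal H_k$.*

**Assumption 2 (Independent testing samples).** *The tuple $(\boldsymbol\gamma^*,\boldsymbol h_1^*,\dots,\boldsymbol h_K^*)$ is independent of training. Given $\boldsymbol\gamma^*=\gamma$, the samples $\boldsymbol h_k^*\sim p_k(\cdot|\gamma)$ are mutually independent.*

**Assumption 3 (Strongly connected network).** *The matrix $A$ is nonnegative and its columns sum to one. Its directed graph is strongly connected and has at least one self-loop.*

Under Assumption 3, Perron–Frobenius theory [13, Chapter 8] gives a unique positive vector $\pi$ with $A\pi=\pi$ and $\sum_k\pi_k=1$. The second-largest eigenvalue modulus $\sigma_A$ is less than one, and for every $\sigma\in(\sigma_A,1)$ there is a constant $C(A,\sigma)>0$ such that

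$$
\big|[A^t]_{\ell k}-\pi_\ell\big|\le C(A,\sigma)\sigma^t\qquad\text{for all } \ell,k \text{ and } t\ge0. \tag{12}
$$

For Theorem 1, this fact serves only to identify the limit (3). The rate is used in Theorem 2.

### A.3 Proofs

#### A.3.1 Proof of Lemma 1

The function $g(x)\triangleq(1+x+x^2/3)\,e^{x^2/6-x}$ has derivative

$$
g'(x)=\Big[1+\frac{2x}3+\Big(\frac x3-1\Big)\Big(1+x+\frac{x^2}3\Big)\Big]e^{x^2/6-x}=\frac{x^3}{9}\,e^{x^2/6-x}.
$$

This has the sign of $x$, so $g(x)\ge g(0)=1$ on $\mathbb R$. Hence $1+x+x^2/3\ge e^{x-x^2/6}\ge e^{x-b^2/6}$ when $|x|\le b$. ∎

#### A.3.2 Proof of Theorem 1

Fix a training outcome in $\mathcal C_\delta$ and a label $\boldsymbol\gamma^*=\gamma$, and let $\mathbb P$ and $\mathbb E$ refer to the testing samples alone. Set

$$
v\triangleq\beta^2\sum_k\pi_k^2,\qquad s\triangleq\frac{\delta}{v},\qquad \boldsymbol x_k\triangleq-s\gamma\pi_kf_k^o(\boldsymbol h_k^*),\qquad b_k\triangleq s\beta\pi_k .
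$$

The variables $\boldsymbol x_k$ are independent and satisfy $|\boldsymbol x_k|\le b_k$. For each $k$,

$$
\mathbb Ee^{\boldsymbol x_k}
\overset{\text{(a)}}{\le} e^{b_k^2/6}\Big(1+\mathbb E\boldsymbol x_k+\frac{\mathbb E[\boldsymbol x_k^2]}3\Big)
\overset{\text{(b)}}{\le} \exp\Big\{\mathbb E\boldsymbol x_k+\frac{b_k^2}6+\frac{\mathbb E[\boldsymbol x_k^2]}3\Big\}
\overset{\text{(c)}}{\le} \exp\Big\{\mathbb E\boldsymbol x_k+\frac{b_k^2}2\Big\}, \tag{13}
$$

where (a) is the expectation of (6), (b) is $1+u\le e^u$, and (c) is $\boldsymbol x_k^2\le b_k^2$.

The training averages in (1) are now constants, so they cancel when means are subtracted:

$$
\sum_k(\boldsymbol x_k-\mathbb E\boldsymbol x_k)=s\big(\mathbb E[\gamma\boldsymbol\lambda_{\mathsf{ave}}]-\gamma\boldsymbol\lambda_{\mathsf{ave}}\big).
$$

By (5), we have $\mathbb E[\gamma\boldsymbol\lambda_{\mathsf{ave}}]\ge\delta$, so this sum is at least $s\delta$ on $\mathcal M$. Independence and (13) therefore give

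$$
e^{s\delta}\,\mathbb P(\mathcal M)\le\mathbb E\prod_k e^{\boldsymbol x_k-\mathbb E\boldsymbol x_k}=\prod_k\mathbb Ee^{\boldsymbol x_k-\mathbb E\boldsymbol x_k}\le e^{s^2v/2}. \tag{14}
$$

Since $s=\delta/v$, this reads $\mathbb P(\mathcal M)\le e^{-\delta^2/(2v)}$. Averaging over the label and over the training outcomes in $\mathcal C_\delta$ proves (7). ∎

#### A.3.3 Proof of Corollary 1

Repeat Appendix A.3.2 with $v\triangleq\frac13\sum_k\pi_k^2(\beta^2+2q_k)$, and omit step (c) of (13). Since $\mathbb E[\boldsymbol x_k^2]\le s^2\pi_k^2q_k$, we have

$$
\sum_k\Big(\frac{b_k^2}6+\frac{\mathbb E[\boldsymbol x_k^2]}3\Big)\le\frac{s^2v}2 .
$$

Thus (14) holds with this value of $v$, and (8) follows. ∎

#### A.3.4 Proof of Theorem 2

Fix the training outcome and the label as before. Put $w_\ell\triangleq[A^t]_{\ell k}$ and $\delta_t\triangleq\delta-2\beta KC(A,\sigma)\sigma^t$. The weights $w_\ell$ form a probability vector, and the condition on $t$ says that $\delta_t\ge0$. Since $|c_\ell|\le2\beta$, relations (5) and (12) give

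$$
\mathbb E[\gamma\boldsymbol\lambda_{k,t}]\ge\mathbb E[\gamma\boldsymbol\lambda_{\mathsf{ave}}]-2\beta\sum_\ell|w_\ell-\pi_\ell|\ge\delta_t .
$$

The only properties of $\pi$ and $\delta$ used in Appendix A.3.2 are that $\pi$ is a probability vector and that $\mathbb E[\gamma\boldsymbol\lambda_{\mathsf{ave}}]\ge\delta\ge0$. That proof therefore applies with $(w,\boldsymbol\lambda_{k,t},\delta_t)$ in place of $(\pi,\boldsymbol\lambda_{\mathsf{ave}},\delta)$. Averaging over the label and over the training outcomes in $\mathcal C_\delta$ yields (9). ∎
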